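\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{{\rm D}}
\newcommand{\B}{\mathbf B}
\newcommand{\SL}{S_{\rm Lag}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\medskip}

\title{Sharp H\"older Thresholds for the Stability of\\ Lagrangian Generalized Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang (2026) gave a coderivative criterion for the Aubin property of the Lagrangian generalized Nash equilibria (LGNEs) of a canonically perturbed conic game. By a theorem of Ma and Sun, this property implies local uniqueness when the constraint sets are cone reducible. We derive uniqueness and the criterion from a weaker hypothesis: an Aubin estimate of H\"older type for some submapping, such as the LGNEs that are true equilibria. Suppose that second derivatives are Lipschitz continuous. For cone reducible constraints, every H\"older order above $1/2$ forces local uniqueness. For polyhedral, second-order cone and semidefinite constraints, every order above $r/(r+1)$ forces the criterion and a Lipschitz continuous single-valued localization. Here $r$ measures the failure of strict complementarity within one block. For potential games with shared constraints, the second threshold drops to $1/2$. All these thresholds are optimal. We also characterize the Aubin property of the set of true equilibria under constraint nondegeneracy.

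\vskip 6pt\noindent\textbf{Key words}: generalized Nash equilibrium problems, Aubin property, H\"older continuity, strong regularity, cone reducibility, semidefinite constraints.

\vskip 6pt\noindent\textbf{AMS subject classification}: 90C31, 49J53, 91A10, 90C22
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the opponents' choices affect both the cost and the feasible set of a player. Let $N$ players choose $x^\nu\in\R^{n_\nu}$, and write $x=(x^1,\ldots,x^N)\in\R^n$. Under canonical perturbations, player $\nu$ solves
\begin{equation}\label{game}
\min_{x^\nu\in X_\nu}\ f_\nu(x;w)-\langle v^\nu,x^\nu\rangle
\quad\mbox{s.t.}\quad F_\nu(x;w)-u^\nu\in K_\nu .
\end{equation}
Here $X_\nu$ is closed and convex, $K_\nu$ is a closed convex cone in a Euclidean space ${\cal Y}_\nu$, and $p=(w,v,u)$ is the parameter, with $w\in\R^d$. A point $x$ is a (local) equilibrium if each $x^\nu$ is a (local) solution of (\ref{game}) with the other blocks fixed.

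Let $X$, $K$ and ${\cal Y}$ be the products over all players, and put
\[
\mathbf L(x,y;w)=\big(\nabla_{x^\nu}[f_\nu+\langle y^\nu,F_\nu\rangle](x;w)\big)_{\nu=1}^N,
\qquad \mathbf F=(F_\nu)_{\nu=1}^N .
\]
The Lagrangian generalized Nash equilibria (LGNEs) of Rockafellar \cite{Rock24} form the set
\begin{equation}\label{slag}
\SL(p)=\{(x,y):\ v\in\mathbf L(x,y;w)+N_X(x),\ \ y\in N_K(\mathbf F(x;w)-u)\}.
\end{equation}
Fix $\bar p=(\bar w,0,0)$ and $(\bar x,\bar y)\in\SL(\bar p)$. All stability properties refer to this point. Throughout, $f_\nu$, $F_\nu$, $\nabla_xf_\nu$ and $\D_xF_\nu$ are of class $C^{1,\alpha}$ near $(\bar x,\bar w)$, where $\alpha\in[0,1]$ and $C^{k,0}$ means $C^k$.

Let $\mathbf G=\D_x\mathbf L$, ${\cal B}=\D_y\mathbf L$ and ${\cal A}=\D_x\mathbf F$ at the reference point. Tang and Zhang \cite[Theorem 2.1]{TZ} proved that $\SL$ has the Aubin property if and only if
\begin{equation}\label{crit}
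\left.\begin{array}{r@{\ }l}
\mathbf G^*\omega_1-{\cal A}^*\omega_2&\in D^*N_X(\bar x\,|-\mathbf L(\bar x,\bar y;\bar w))(-\omega_1)\\[3pt]
{\cal B}^*\omega_1&\in D^*N_{K^\circ}(\bar y\,|\,\mathbf F(\bar x;\bar w))(-\omega_2)
\end{array}\right\}\Longrightarrow(\omega_1,\omega_2)=0,
\end{equation}
where $D^*$ is the limiting coderivative. For polyhedral $X$ and $K$, they deduced a Lipschitz continuous single-valued localization from the theorem of Dontchev and Rockafellar \cite{DR96}. They left open the nonpolyhedral case and the relation to the stability of true equilibria.

Beyond polyhedral sets, the equivalence of the Aubin property and strong regularity was proved at local minimizers of second-order cone and semidefinite programs in \cite{CCSZ1,CCSZ2}. Ma and Sun \cite{MS} proved it for all generalized equations over $C^2$-cone reducible sets, and showed that reducibility cannot simply be dropped. Their theorem applies to LGNEs and is the closest earlier result. Related results for composite problems and definable subdifferentials appear in \cite{GO,OM}. All of these equivalences start from a Lipschitz estimate for the whole solution mapping. For semialgebraic variational inequalities, Lee and Pham \cite{LP} showed that lower semicontinuity of the solution mapping gives a H\"older estimate of some order.

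We determine which H\"older orders already force uniqueness, and which force (\ref{crit}). For $\alpha=1$ the results are as follows.
\begin{itemize}
\item For $C^{2,1}$-cone reducible sets, if any submapping of $\SL$ has the Aubin property of order $\theta>1/2$, then $\SL$ is locally single-valued (Theorem \ref{th-unique}).
\item For polyhedral, second-order cone and semidefinite constraints, (\ref{crit}) holds if and only if some submapping has the Aubin property of an order $\theta>r/(r+1)$, with an explicit integer $r$. For $\SL$ itself, a threshold below $1$ exists for all semialgebraic $X$ and $K$ (Theorem \ref{th-lip}).
\item For potential games with shared constraints, including optimization problems, $r/(r+1)$ can be replaced by $1/2$ (Theorem \ref{th-pot}).
\end{itemize}
The case $\alpha=0$, $\theta=1$ of Theorem \ref{th-unique} for the whole mapping is the theorem of Ma and Sun. We borrow three ideas from \cite{MS}: lifting the cone reduction so that the reference point lies in a convex set, computing a degree over the interior of that set, and descending on the dimension of normal cones. Their proof uses the Aubin property to linearize and to obtain discrete fibers. The results behind those steps do not apply to H\"older orders or to submappings, so we work with the nonlinear map throughout.

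Section 2 proves the two main theorems and treats true equilibria. Section 3 deals with consensus LGNEs. Section 4 shows that the thresholds $1/2$ and $r/(r+1)$ are optimal, already for classical Nash problems. Section 5 concludes.

\section{Stability of LGNEs under H\"older estimates}

We write $\B(a,\rho)$ for a closed ball and $\Pi_C$ for the projection onto $C$.

\begin{definition}
A submapping of $\SL$ is a mapping $R$ with $R(p)\subset\SL(p)$ for all $p$ and $(\bar x,\bar y)\in R(\bar p)$. It has the Aubin property of order $\theta\in(0,1]$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar p$ and $V$ of $(\bar x,\bar y)$ such that
\[
R(p)\cap V\subset R(p')+\B(0,\kappa\|p-p'\|^\theta)\qquad(p,p'\in U).
\]
Order $1$ is the usual Aubin property.
\end{definition}

\begin{definition}
A closed convex set $\Theta$ is $C^{2,\alpha}$-cone reducible if, near each $z\in\Theta$, it equals $\Xi^{-1}(Q)$, where $Q\subset\R^k$ is a pointed closed convex cone and $\Xi$ is a $C^{2,\alpha}$ map with $\Xi(z)=0$ and $\D\Xi(z)$ onto.
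\end{definition}

Polyhedral sets, second-order cones, positive semidefinite cones and their products are reducible with $C^\infty$ maps; see \cite[Section 3.4.4]{BS}.

We first write (\ref{slag}) as an equation. Identify $\R^d\times\R^n\times{\cal Y}$ with $\R^m$, and let $\Theta=\R^d\times X\times K$. For $z=(w,x,k)$ and $z^*=(w^*,\xi,y)$, define the $C^{1,\alpha}$ map
\[
\Psi(z,z^*)=(w,\ \mathbf L(x,y;w)+\xi,\ \mathbf F(x;w)-k).
\]
Then $(z,z^*)\mapsto(\Psi(z,z^*),x,y)$ is a locally bi-Lipschitz bijection from $\gph N_\Theta$ to $\gph\SL$. Its inverse is given by $k=\mathbf F-u$, $\xi=v-\mathbf L$ and $w^*=0$. In turn, $\zeta=z+z^*\in\R^m$ is a bi-Lipschitz coordinate on $\gph N_\Theta$. In this coordinate the parameter is $p=\Phi(\zeta)$, where
\begin{equation}\label{phi}
\Phi(\zeta)=\Psi(\Pi_\Theta\zeta,\ \zeta-\Pi_\Theta\zeta).
\end{equation}
The reference point is
\[
\bar\zeta=(\bar w,\ \bar x-\mathbf L(\bar x,\bar y;\bar w),\ \mathbf F(\bar x;\bar w)+\bar y).
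\]

For a closed set $A\ni\bar\zeta$, we call $\Phi$ \emph{$\theta$-open on $A$ around $\bar\zeta$} if there are $\sigma,\rho_0>0$ such that
\begin{equation}\label{open}
\B(\Phi(a),\sigma\rho^{1/\theta})\subset\Phi(A\cap\B(a,\rho))
\quad\mbox{for } a\in A\cap\B(\bar\zeta,\rho_0),\ 0<\rho\le\rho_0 .
\end{equation}
If $R$ has the Aubin property of order $\theta$, then (\ref{open}) holds for the set representing $\gph R$. By compactness, and after decreasing $\rho_0$, it also holds for the closure $A$ of that set.

We shall often use the following consequence of (\ref{open}). There are no unit vector $e$ and points $a_\rho\in A\cap\B(\bar\zeta,\rho_0)$ such that
\begin{equation}\label{flat}
\sup\{\langle e,\Phi(\zeta)-\Phi(a_\rho)\rangle:\ \zeta\in A\cap\B(a_\rho,\rho)\}=o(\rho^{1/\theta})\qquad(\rho\downarrow0).
\end{equation}

\subsection{Local uniqueness for cone reducible GNEPs}

Say that a continuous map $G$ has a \emph{trap} on $\B(a,\rho)$ if there is a continuous function $g:\R^m\to\R$ without local minimizers such that
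\[
g(G(a))<\min_{\|\zeta-a\|=\rho}g(G(\zeta)).
\]
Traps have two elementary properties.
\begin{itemize}
\item[(T1)] An open map has no trap. Indeed, $g\circ G$ would have an interior minimizer on the ball, and its image would be a local minimizer of $g$.
\item[(T2)] Suppose that $(G(c+t\,\cdot)-G(c))/t\to G_0$ uniformly on bounded sets as $t\downarrow0$. If $G_0$ has a trap, then $G$ has a trap in every neighborhood of $c$. This holds because the strict inequality survives uniform approximation and rescaling.
\end{itemize}
We also recall Zarantonello's formula \cite{Zar}. If $C$ is closed and convex and $c\in C$, then uniformly for bounded $h$,
\begin{equation}\label{zar}
\Pi_C(c+th)=c+t\,\Pi_{T_C(c)}h+o(t).
\end{equation}

\begin{lemma}\label{lem-trap}
Let $T\subset\R^m$ be a closed convex cone and $M$ a matrix. If $M\eta\in\inte T$ for some nonzero $\eta\in T^\circ$, then $\Phi_T:=\Pi_T+M(I-\Pi_T)$ has a trap.
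\end{lemma}
\begin{proof}
We use induction on $\dim T^\circ$. The cone $T^\circ$ is pointed, since $\inte T\neq\emptyset$. Put $E=\operatorname{span}T^\circ$ and
\[
O=\{\eta\in E:\ M\eta\in\inte T\}.
\]
This convex set meets $T^\circ$ and does not contain $0$.

Suppose first that $O$ contains a relative boundary point $\eta$ of $T^\circ$. This cannot happen if $\dim T^\circ=1$. A supporting hyperplane in $E$ gives a nonzero $c\in T\cap E$ with $\langle c,\eta\rangle=0$. The cone $T'=T_T(c)$ contains $T$. Its polar $T^\circ\cap c^\perp$ contains $\eta$ and has smaller dimension. By induction $\Phi_{T'}$ has a trap. By (\ref{zar}) and (T2), so does $\Phi_T$.

Otherwise $O\subset T^\circ$, by connectedness. Let $\widehat M=\Pi_EM|_E$. Since $T=E^\perp+(T\cap E)$, the set $O$ is the preimage under $\widehat M$ of the interior of $T\cap E$ in $E$. As $O$ is nonempty and contains no line, $\widehat M$ is invertible. Hence $T\cap E$ lies in the pointed closed convex cone $\widehat MT^\circ$. Choose $\ell\in E$ with $\langle\ell,\cdot\rangle\ge\|\cdot\|$ on that cone, and put
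\[
g(\delta)=\langle\ell,\delta\rangle+\|\Pi_{E^\perp}\delta\| .
\]
This function decreases along $-\ell$, so it has no local minimizer.

Write the Moreau decomposition of $h$ as $h=h_0+c+\eta$, with $h_0\in E^\perp$, $c\in T\cap E$ and $\eta\in T^\circ$. Then
\[
g(\Phi_T(h))\ge\|c\|+\|\widehat M\eta\|+\|h_0+\Pi_{E^\perp}M\eta\| .
\]
The right-hand side is positive for $h\ne0$, while $g(\Phi_T(0))=0$. So $\Phi_T$ has a trap on $\B(0,1)$.
\end{proof}

\begin{proposition}\label{prop-main}
Let $\Theta\subset\R^m$ be $C^{2,\alpha}$-cone reducible, let $\Psi$ be any $C^{1,\alpha}$ map into $\R^m$, and define $\Phi$ near $\bar\zeta$ by (\ref{phi}). Assume that
\begin{equation}\label{adm}
\theta=1\qquad\mbox{or}\qquad \frac1{1+\alpha}<\theta<1 .
\end{equation}
If $\Phi$ is $\theta$-open on a closed set $A$ around $\bar\zeta$, then $\bar\zeta\in\inte A$ and $\Phi$ is injective near $\bar\zeta$.
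\end{proposition}
\begin{proof}
By (\ref{adm}), we have $\rho^2=o(\rho^{1/\theta})$, and the derivative of a $C^{1,\alpha}$ map oscillates by $o(\rho^{1/\theta-1})$ on balls of radius $O(\rho)$, locally uniformly. We use induction on $k=\dim N_\Theta(\bar z)$, where $\bar z=\Pi_\Theta\bar\zeta$.

\emph{Step 1: reduction.} Let $(\Xi,Q)$ reduce $\Theta$ at $\bar z$. For $z\in\Theta$ near $\bar z$,
\[
N_\Theta(z)=\D\Xi(z)^*\big(Q^\circ\cap\Xi(z)^\perp\big).
\]
As $Q^\circ$ has nonempty interior, $\Xi$ maps into $\R^k$, and $\dim N_\Theta(z)<k$ whenever $\Xi(z)\ne0$.

Complete $\Xi$ by $m-k$ affine coordinates to a local diffeomorphism $\widehat\Xi$. The $C^{1,\alpha}$ diffeomorphism
\[
(z,z^*)\mapsto\big(\widehat\Xi(z),\ (\D\widehat\Xi(z)^*)^{-1}z^*\big)
\]
carries $\gph N_\Theta$ locally onto $\{((a,q),(0,q^*)):q^*\in N_Q(q)\}$. Exchanging $q$ and $q^*$ turns this set into $\gph N_C$, where $C=\R^{m-k}\times Q^\circ$.

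The hypothesis and the conclusion are invariant under bi-Lipschitz changes of coordinates. We may therefore replace $\Theta$ by $C$, with a new map $\Psi$ of class $C^{1,\alpha}$. Now $\inte C\ne\emptyset$, and the reference point is some $\bar c\in C$. Points outside $C$ correspond to $\Xi(z)\neq0$. The induction hypothesis, applied in the old coordinates, gives:
\begin{equation}\label{ind}
\mbox{each point of $A\setminus C$ near $\bar c$ lies in $\inte A$, and $\Phi$ is injective near it.}
\end{equation}
For $k=0$ we have $C=\R^m$, and (\ref{ind}) is vacuous.

\emph{Step 2: $A$ contains $C$ near $\bar c$.} On $C$, the map $\Phi$ agrees with the $C^{1,\alpha}$ map $\varphi=\Psi(\cdot,0)$. Let $a\in A\cap\inte C$ be near $\bar c$. Then $\D\varphi(a)$ is nonsingular, since otherwise (\ref{flat}) holds with $a_\rho=a$. So $\Phi$ is injective near $a$, and (\ref{open}) gives $a\in\inte A$. This finishes the proof if $\bar c\in\inte C$.

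Let $\bar c\in\partial C$. Take a small open cylinder $U$ about $\bar c$ in which $C$ is the epigraph of a Lipschitz function, so that $U\cap\inte C$ and $U\setminus C$ are connected. By the previous paragraph and (\ref{ind}), each of these two sets is contained in $A$ or disjoint from it. They are not both disjoint from $A$, because $\Phi(U\cap\partial C)$ has measure zero.

Suppose that $A\cap U=U\setminus\inte C$. Pick $o\in\inte C$ near $\bar c$ and a point $c\in\partial C$ nearest to $o$. Put $\beta=\|c-o\|$ and $e_0=(c-o)/\beta$. Then $c\in A$, $\B(o,\beta)\subset C$, and $e_0\in N_C(c)$.

Any $\zeta\in\B(c,\rho)\setminus\inte C$ has the form $c'+se'$, where $c'=\Pi_C\zeta\in\partial C\cap\B(c,\rho)$, $0\le s\le\rho$, and $e'\in N_C(c')$ is a unit vector. From $c'\in C$ and $\|c'-o\|\ge\beta$ we get
\[
-\frac{\rho^2}{2\beta}\le\langle e_0,c'-c\rangle\le0 .
\]
From $o+\beta e'\in C$ we get
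\[
\tfrac\beta2\|e'-e_0\|^2\le\langle e',c'-c\rangle\le\langle e'-e_0,c'-c\rangle ,
\]
so $\|e'-e_0\|\le2\rho/\beta$. Thus $\Phi(\zeta)-\Phi(c)$ lies within $o(\rho^{1/\theta})$ of
\[
\{\D\Psi(c,0)(h,se_0):\ h\perp e_0,\ s\ge0\}.
\]
This set is a proper subspace plus a ray, so it lies in a half-space through $0$. Hence (\ref{flat}) holds with $a_\rho=c$, a contradiction. Therefore $U\cap C\subset A$.

\emph{Step 3: $A$ contains $U$.} Fix a ball $\B(o,\beta)\subset C$. For small $t>0$, the balls $\B(\bar c+t(o-\bar c),t\beta)$ lie in $U\cap C$. If $\D\varphi(\bar c)$ were singular, they would give (\ref{flat}). So $\varphi$ is a local $C^{1,\alpha}$ diffeomorphism.

Replace $\Psi$ by $\varphi^{-1}\circ\Psi$ and shrink $U$. Then $\Phi$ is the identity on $U\cap C$. This set is not a neighborhood of $\bar c$, so $A$ meets $U\setminus C$. Hence $U\subset A$, and $\Phi$ is open on $U$.

\emph{Step 4: points outside $C$ are mapped outside $C$.} Let $M(c)$ be the derivative of $\Psi$ in its second argument at $(c,0)$. Uniformly for $c\in U\cap C$ and $\eta\in N_C(c)$,
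\begin{equation}\label{exp}
\Phi(c+\eta)=c+M(c)\eta+o(\|\eta\|^{1/\theta}).
\end{equation}
By (\ref{zar}), the rescalings of $\Phi$ at $c$ converge to $\Phi_T$, with $T=T_C(c)$ and $M=M(c)$. Lemma \ref{lem-trap}, (T1) and (T2) now give
\begin{equation}\label{out}
M(c)\eta\notin\inte T_C(c)\qquad(c\in U\cap C,\ \ 0\ne\eta\in N_C(c)).
\end{equation}

Suppose that $\zeta_j\to\bar c$, $\zeta_j\notin C$ and $p_j=\Phi(\zeta_j)\in C$. Choose $b>\sup_j\|o-p_j\|$, and put
\[
\rho_j=\tfrac12\dist(\zeta_j,C),\qquad t_j=\sigma\rho_j^{1/\theta}/b,\qquad p_j'=p_j+t_j(o-p_j).
\]
By convexity, $\B(p_j',t_j\beta)\subset C$ for large $j$. By (\ref{open}), $p_j'$ is the image of a point $c_j+\eta_j\in\B(\zeta_j,\rho_j)$, where $c_j\in C$ and $\eta_j\in N_C(c_j)$. Then $\rho_j\le\|\eta_j\|\le3\rho_j$. By (\ref{exp}),
\[
c_j+M(c_j)\eta_j=p_j'+o(t_j)\in\inte C
\]
for large $j$. This contradicts (\ref{out}). After shrinking $U$, we therefore have $\Phi(\overline U\setminus C)\cap C=\emptyset$.

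\emph{Step 5: injectivity.} By Step 4, a point of $C$ has no preimage in $\overline U$ other than itself. So some open ball $V\subset U$ about $\bar c$ misses $\Phi(\partial U)$. The Brouwer degree $\deg(\Phi,U,\cdot)$ is constant on $V$. Evaluating it in $V\cap\inte C$ shows that it equals $1$.

By (\ref{ind}), $\Phi$ is a local homeomorphism on the connected set $U\setminus C$. Its local degree there is thus a constant $\pm1$. All preimages in $U$ of a point of $V\setminus C$ lie in $U\setminus C$, and their local degrees sum to $1$. So there is exactly one. Hence $\Phi$ is injective on $U\cap\Phi^{-1}(V)$.
\end{proof}

This gives our first main result.

\begin{theorem}\label{th-unique}
Suppose that, for each $\nu$, the set $X_\nu$ and one of the cones $K_\nu$, $K_\nu^\circ$ are $C^{2,\alpha}$-cone reducible. Let $\theta$ satisfy (\ref{adm}). If some submapping $R$ of $\SL$ has the Aubin property of order $\theta$, then $\SL$ has a single-valued localization that is H\"older continuous of order $\theta$. Moreover, the graphs of $R$ and $\SL$ coincide near $(\bar p,\bar x,\bar y)$.
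\end{theorem}
\begin{proof}
Since $N_{K_\nu^\circ}=N_{K_\nu}^{-1}$, we may exchange $k^\nu$ and $y^\nu$ where necessary and assume that $\Theta$ is reducible. By Proposition \ref{prop-main}, $\Phi$ is injective near $\bar\zeta$. So there is a neighborhood $V$ of $(\bar x,\bar y)$ such that $\SL(p)\cap V$ has at most one element for $p$ near $\bar p$. The Aubin estimate for $R$ shows that $R(p)\cap V\neq\emptyset$ for such $p$. It then gives the H\"older bound for this unique element.
\end{proof}

Because submappings are allowed, the theorem applies to true equilibria. This answers the question of \cite{TZ} under constraint nondegeneracy.

\begin{corollary}\label{cor-nash}
Let all $X_\nu$ and $K_\nu$ be $C^2$-cone reducible. With ${\rm lin}$ denoting the lineality space, assume that for each $\nu$,
\[
\D_{x^\nu}F_\nu(\bar x;\bar w)\,{\rm lin}\,T_{X_\nu}(\bar x^\nu)+{\rm lin}\,T_{K_\nu}(F_\nu(\bar x;\bar w))={\cal Y}_\nu .
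\]
Let ${\cal E}(p)$ be the set of equilibria, or the set of local equilibria, and let $\bar x\in{\cal E}(\bar p)$. The following are equivalent:
\begin{itemize}
\item[{\rm(a)}] ${\cal E}$ has the Aubin property at $\bar p$ for $\bar x$;
\item[{\rm(b)}] ${\cal E}$ has a Lipschitz continuous single-valued localization at $\bar p$ for $\bar x$;
\item[{\rm(c)}] (\ref{crit}) holds, and $x\in{\cal E}(p)$ for all $(p,x,y)\in\gph\SL$ near $(\bar p,\bar x,\bar y)$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\Xi_\nu$ and $\Xi_\nu'$ be reduction maps for $X_\nu$ and $K_\nu$. By assumption, the linear map
\[
(a,b)\mapsto\D\Xi_\nu(x^\nu)^*a+\D_{x^\nu}F_\nu(x;w)^*\,\D\Xi_\nu'(F_\nu(x;w)-u^\nu)^*b
\]
is injective at $(\bar p,\bar x)$, and hence nearby. This implies the basic constraint qualification. So every $x\in{\cal E}(p)$ with $(p,x)$ near $(\bar p,\bar x)$ has a multiplier \cite[Theorems 6.12 and 6.14]{RW}.

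The linear map is Lipschitz continuous in $(p,x)$. Solving the stationarity equation with its pseudoinverse shows that the multiplier equals $Y(p,x)$, for a Lipschitz function $Y$ with $Y(\bar p,\bar x)=\bar y$.

Under (a), the submapping $R(p)=\{(x,Y(p,x)):x\in{\cal E}(p)\mbox{ near }\bar x\}$ has the Aubin property. Theorem \ref{th-unique} and \cite[Theorem 2.1]{TZ} give (c). Under (c), the same two theorems give a Lipschitz continuous single-valued localization of $\SL$. Its $x$-component is a localization of ${\cal E}$, because $Y$ is continuous. This proves (b), and (b) implies (a).
\end{proof}

\subsection{Semialgebraic, second-order cone and semidefinite GNEPs}

From now on $\alpha=1$. In this subsection $X$ and $K$ are semialgebraic; the functions $f_\nu$ and $F_\nu$ need not be. We use standard facts on semialgebraic sets from \cite{BCR}.

Write $\Pi=\Pi_\Theta$. Let $W$ be the complement of the largest open set on which $\Pi$ is $C^1$. It is closed and semialgebraic, with $\dim W<m$. Let ${\cal P}(\zeta)$ be the set of limits of $\D\Pi(\zeta_j)$ as $\zeta_j\to\zeta$ with $\zeta_j\notin W$. The corresponding limits of $\D\Phi$ are
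\[
V(\zeta,P)h=\D\Psi(\Pi\zeta,\zeta-\Pi\zeta)(Ph,\ h-Ph).
\]
The next notion measures the size of the balls on which such a limit is nearly attained.

\begin{definition}
A matrix $P\in{\cal P}(\zeta)$ has depth at most $r\ge1$ if there is $b>0$ with the following property. For every small $t>0$, the set $\R^m\setminus W$ contains a ball of radius $t^r/b$ whose points $\zeta'$ satisfy
\[
\|\zeta'-\zeta\|\le bt\qquad\mbox{and}\qquad\|\D\Pi(\zeta')-P\|\le bt .
\]
\end{definition}

\begin{lemma}\label{lem-nons}
Let $\Phi$ be $\theta$-open on $\R^m$ around $\bar\zeta$.
\begin{itemize}
\item[{\rm(a)}] If $\zeta$ is near $\bar\zeta$, $P\in{\cal P}(\zeta)$ has depth at most $r$, and $\theta>r/(r+1)$, then $V(\zeta,P)$ is nonsingular.
\item[{\rm(b)}] If $V(\bar\zeta,P)$ is nonsingular for all $P\in{\cal P}(\bar\zeta)$, then $\SL$ has the Aubin property.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On the ball of radius $\rho=t^r/b$, we have $\D\Phi=V(\zeta,P)+O(t)$. If a unit vector $e$ were orthogonal to the range of $V(\zeta,P)$, then $\langle e,\Phi\rangle$ would oscillate there by $O(\rho^{1+1/r})=o(\rho^{1/\theta})$. This is the excluded situation (\ref{flat}).

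(b) Choose a closed ball $B_0\subset\B(\bar\zeta,\rho_0)$ about $\bar\zeta$ and $\kappa>0$ such that $\|\D\Phi(\cdot)^{-1}\|\le\kappa$ on $B_0\setminus W$. For $\zeta$ near $\bar\zeta$, put
\[
\delta(p)=\dist(\zeta,\ B_0\cap\Phi^{-1}(p)).
\]
By (\ref{open}), there is a ball $B_1$ about $\bar p$, independent of $\zeta$, on which $\delta$ is continuous and the distance is attained in $\inte B_0$. If $p\in B_1\setminus\Phi(W\cap B_0)$, the inverse function theorem at a nearest point gives
\[
\delta(p')\le\delta(p)+\kappa\|p'-p\|+o(\|p'-p\|).
\]
The set $\Phi(W\cap B_0)$ has finite $(m-1)$-dimensional Hausdorff measure. So almost every line with a given direction meets it in a finite set \cite[2.10.25]{Fed}. On these lines $\delta$ is $\kappa$-Lipschitz within $B_1$. By continuity, it is $\kappa$-Lipschitz on all of $B_1$. Hence $\delta(p)\le\kappa\|p-\Phi(\zeta)\|$. This is the Aubin property of $\Phi^{-1}$, and thus of $\SL$.
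\end{proof}

\begin{lemma}\label{lem-depth}
Every $P\in{\cal P}(\zeta)$ has depth at most $r$, where:
\begin{itemize}
\item[{\rm(a)}] $r$ is finite and depends only on $\Theta$ and $\zeta$, for any semialgebraic $\Theta$;
\item[{\rm(b)}] $r=1$ for a polyhedral set;
\item[{\rm(c)}] $r=1$ for a second-order cone if $\zeta\ne0$, and $r=2$ if $\zeta=0$;
\item[{\rm(d)}] $r=\max\{1,\dim\ker\zeta\}$ for the positive semidefinite cone $\mathbb S^s_+$.
\end{itemize}
For a product, one may take the largest $r$ among the factors.
\end{lemma}
\begin{proof}
The statement on products follows by using the same $t$ in each factor.

(a) Let $\rho(t,P)$ be the supremum of the radii of balls in $\B(\zeta,t)\setminus W$ on which $\|\D\Pi-P\|\le t$. A ball that works for $(t/2,P)$ also works for $(t,P')$ when $\|P'-P\|\le t/2$. By compactness of ${\cal P}(\zeta)$, the function $\inf_P\rho(t,P)$ is positive. It is semialgebraic, so for some $r\ge1$ it exceeds $t^r$ for all small $t$.

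(b) The matrix $P$ is the derivative of $\Pi$ on a full-dimensional polyhedron containing $\zeta$. The interior of this polyhedron contains balls of radius $t/b$ at distance $O(t)$ from $\zeta$.

(c) Here $W$ is the union of the boundaries of $\Theta$ and $-\Theta$, and $\Pi$ is smooth off $W$. Away from $0$, the set $W$ is a smooth hypersurface, and $\Pi$ agrees on each side with a smooth map. This gives $r=1$ for $\zeta\ne0$. By homogeneity, each $P\in{\cal P}(0)$ belongs to ${\cal P}(\zeta)$ for some unit vector $\zeta$. Scaling the corresponding balls by $t$ gives $r=2$.

(d) Here $W$ consists of the singular matrices, and $\Pi(Z)=(Z+|Z|)/2$. Put ${\cal L}_ZE=ZE+EZ$. Differentiating $|Z|^2=Z^2$ at a nonsingular $Z$ gives
\[
\D\Pi(Z)=\tfrac12(I+J(Z)),\qquad J(Z)={\cal L}_{|Z|}^{-1}{\cal L}_Z .
\]
In an orthonormal eigenbasis of $Z$, the map $\D\Pi(Z)$ multiplies the $(i,l)$ entry by
\begin{equation}\label{omega}
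\Omega_{il}=\frac{\max\{\lambda_i,0\}+\max\{\lambda_l,0\}}{|\lambda_i|+|\lambda_l|}.
\end{equation}
In particular, $J(Z)$ is self-adjoint and $\|J(Z)\|\le1$.

The case of nonsingular $\zeta$ is clear, so let $r=\dim\ker\zeta\ge1$. Take a sequence defining $P$, with eigenvalues ordered so that $|\lambda_1|\ge\cdots\ge|\lambda_s|$. Along a subsequence, the signs are constant, the eigenvectors converge to $q_1,\ldots,q_s$, and $|\lambda_{i+1}/\lambda_i|\to\tau_i\in[0,1]$.

Let $Z_t$ have these eigenvectors and signs. Its first $s-r$ eigenvalues are those of $\zeta$, and the others are defined by
\[
|\lambda_{s-r+1}(t)|=t,\qquad|\lambda_{i+1}(t)|=\max\{\tau_i,t\}\,|\lambda_i(t)|\quad(s-r<i<s).
\]
Each ratio $|\lambda_l(t)/\lambda_i(t)|$ with $i<l$ is within $O(t)$ of its limit along the sequence. Thus $Z_t=\zeta+O(t)$ and $\D\Pi(Z_t)=P+O(t)$. Moreover, for some $\beta>0$,
\[
|\lambda_s(t)|\ge t^r,\qquad|\lambda_i(t)|\ge\beta t^{r-1}\quad(i<s).
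\]

Let $\|Z'-Z_t\|\le t^r/2$. Then $Z'$ is nonsingular. It remains to show that $\Delta=J(Z')-J(Z_t)$ is $O(t)$. Since $Z\mapsto|Z|$ is Lipschitz continuous,
\[
{\cal L}_{|Z_t|}\Delta={\cal L}_{Z'-Z_t}-{\cal L}_{|Z'|-|Z_t|}J(Z')=O(t^r).
\]
So in the basis $(q_i)$, every entry of $\Delta E$ other than the $(s,s)$ entry is $O(t)\|E\|$.

Let $q'$ be the projection of $q_s$ onto the spectral subspace of $Z'$ for the eigenvalues with the sign of $\lambda_s(t)$. By Weyl's inequality, the eigenvalues of the other sign have modulus at least $\beta t^{r-1}/2$. Since $(Z'-\lambda_s(t)I)q_s=O(t^r)$, we get $q'=q_s+O(t)$. Now
\[
J(Z_t)(q_sq_s^T)=\pm q_sq_s^T\qquad\mbox{and}\qquad J(Z')(q'q'^T)=\pm q'q'^T,
\]
with the same sign. Hence $\Delta(q_sq_s^T)=O(t)$. As $\Delta$ is self-adjoint, the $(s,s)$ entry of $\Delta E$ is also $O(t)\|E\|$.
\end{proof}

Call $X$ and $K$ \emph{standard} if all $X_\nu$ and $K_\nu$ are finite products of polyhedral sets, second-order cones and positive semidefinite cones. In that case the \emph{degeneracy index} $r$ is the largest of the numbers in Lemma \ref{lem-depth}(b)--(d) over the blocks of $\bar\zeta$. For a semidefinite block, the nullity of $\bar\zeta$ is the matrix order minus the ranks of the constraint value and of the multiplier.

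\begin{theorem}\label{th-lip}
Let $\alpha=1$.
\begin{itemize}
\item[{\rm(a)}] Let $X$ and $K$ be semialgebraic. There is $\theta_0<1$, depending only on $X$, $K$ and $\bar\zeta$, such that (\ref{crit}) holds if and only if $\SL$ has the Aubin property of some order $\theta>\theta_0$.
\item[{\rm(b)}] Let $X$ and $K$ be standard, with degeneracy index $r$. The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] (\ref{crit}) holds;
\item[{\rm(ii)}] $\SL$ has a Lipschitz continuous single-valued localization;
\item[{\rm(iii)}] some submapping of $\SL$ has the Aubin property of some order $\theta>r/(r+1)$.
\end{itemize}
\item[{\rm(c)}] Let $X$ and $K$ be standard. If some submapping has the Aubin property of order $\theta>1/2$, then $\SL$ has the isolated calmness property: $\|(x,y)-(\bar x,\bar y)\|=O(\|p-\bar p\|)$ on $\gph\SL$ near the reference point.
\end{itemize}
\end{theorem}
\begin{proof}
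(a) Take $\theta_0=r/(r+1)$, with $r$ from Lemma \ref{lem-depth}(a). By Lemma \ref{lem-nons}, any order above $\theta_0$ implies the Aubin property. The latter is equivalent to (\ref{crit}).

(b) Theorem \ref{th-unique} with $\theta=1$ shows that (i) implies (ii). Clearly (ii) implies (iii). Under (iii) we have $\theta>1/2$, so $\SL$ itself has the Aubin property of order $\theta$, by Theorem \ref{th-unique}. Lemmas \ref{lem-nons} and \ref{lem-depth} then give (i).

(c) By Theorem \ref{th-unique}, $\|\Phi(\bar\zeta+h)-\bar p\|\ge\sigma'\|h\|^{1/\theta}$ for some $\sigma'>0$ and all small $h$. The projections onto standard sets are strongly semismooth \cite{SS,CSS}. Therefore
\[
\Phi(\bar\zeta+h)=\bar p+\Phi'(\bar\zeta;h)+O(\|h\|^2).
\]
Since $1/\theta<2$, the continuous, positively homogeneous map $\Phi'(\bar\zeta;\cdot)$ vanishes only at $0$. Hence $\|h\|=O(\|\Phi(\bar\zeta+h)-\bar p\|)$.
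\end{proof}

\section{Consensus LGNEs and potential games}

Suppose that all players face the same constraint $F(x;w)-u\in K$. A consensus LGNE assigns one multiplier $y$ to all of them:
\[
\SL^o(p)=\left\{(x,y):
\begin{array}{l}
v^\nu\in\nabla_{x^\nu}[f_\nu+\langle y,F\rangle](x;w)+N_{X_\nu}(x^\nu)\ \mbox{ for all }\nu,\\[2pt]
y\in N_K(F(x;w)-u)
\end{array}\right\}.
\]
This mapping has the form (\ref{slag}). Its Aubin property is equivalent to (\ref{crit}) with ${\cal B}={\cal A}^*$ \cite[Theorem 3.1]{TZ}. Theorems \ref{th-unique} and \ref{th-lip} therefore hold for $\SL^o$, with the same proofs.

Call the game a \emph{potential game} if there is a function $\pi$ with $\nabla_{x^\nu}f_\nu(x;\bar w)=\nabla_{x^\nu}\pi(x)$ for all $\nu$ and all $x$ near $\bar x$. Every optimization problem ($N=1$) is such a game. For these games the threshold does not depend on $r$. The proof propagates inertia across smooth strata, a device also used in \cite{OM} under metric regularity.

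\begin{theorem}\label{th-pot}
Consider a potential game with $\alpha=1$ and standard $X$ and $K$. If some submapping of $\SL^o$ has the Aubin property of order $\theta>1/2$, then (\ref{crit}) holds and $\SL^o$ has a Lipschitz continuous single-valued localization.
\end{theorem}
\begin{proof}
It suffices to prove (\ref{crit}), so we freeze $w=\bar w$ and take $\Theta=X\times K$. By Proposition \ref{prop-main}, $\Phi$ is injective and $\theta$-open on an open ball $U$ about $\bar\zeta$.

For $\zeta\in U$, evaluate $\mathbf G=\nabla^2_{xx}(\pi+\langle y,F\rangle)$ and ${\cal A}=\D_xF$ at the corresponding point $(x,y)$. Each $P\in{\cal P}(\zeta)$ is a positive semidefinite matrix of the form $P_X\oplus P_K$. For any such matrix,
\[
V(\zeta,P)=\begin{bmatrix}\mathbf GP_X+I-P_X&{\cal A}^*(I-P_K)\\ {\cal A}P_X&-P_K\end{bmatrix}.
\]
Put $\widehat P=P\oplus I_{\cal Y}$, and define the symmetric matrices
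\[
S=\begin{bmatrix}\mathbf G-I&0&{\cal A}^*\\0&-I&-I\\ {\cal A}&-I&-I\end{bmatrix},
\qquad\Sigma(\zeta,P)=I+\widehat P^{1/2}S\widehat P^{1/2}.
\]
Block elimination gives $\det\Sigma=\det(I+S\widehat P)=\pm\det V$, with a fixed sign.

There is a closed semialgebraic set $W_0\subset W$ of dimension at most $m-2$ with the following property. Near each point of $W\setminus W_0$, the set $W$ is a smooth hypersurface and $\Pi$ agrees on each side with a smooth map. Indeed, outside such a set only one factor is nonsmooth. That factor is at a matrix of nullity one, at a nonzero point in the second-order case, or inside a facet of a polyhedral subdivision.

At points of $U\setminus W_0$, all limits have depth at most $1$. So $\Sigma$ is nonsingular there, by Lemma \ref{lem-nons}(a). At a point of $W\setminus W_0$, the two limits $P'$ and $P''$ agree on the tangent hyperplane. Hence $\det V$ is affine on the segment $[P',P'']$. It has the same sign at both ends, because $\Phi$ is injective on $U$. So $\Sigma$ is nonsingular along the segment and has the same inertia on both sides. As $U\setminus W_0$ is connected, $\Sigma(\zeta,\D\Pi(\zeta))$ has a constant number $\iota$ of negative eigenvalues on $U\setminus W$.

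Next, ${\cal P}(\bar\zeta)$ has a least element $P_-$ and a greatest element $P_+$ in the semidefinite order, both of depth at most $1$. We check this for each factor.
\begin{itemize}
\item For a polyhedral set, the limits are the orthogonal projections onto the spans of the faces of the critical cone. Take the smallest and the largest face.
\item For a second-order cone at $0$, take $0$ and $I$. Elsewhere there are at most two limits, and they differ by a symmetric matrix of rank at most one.
\item For a semidefinite cone, take the limits along $\bar\zeta\pm tI$. They are extreme by (\ref{omega}). For each sign, $\Pi$ agrees with one smooth map on all the balls $\B(\bar\zeta\pm tI,t/2)$ with $t$ small.
\end{itemize}
By Lemma \ref{lem-nons}(a) and continuity, both matrices $\Sigma(\bar\zeta,P_\pm)$ are nonsingular and have $\iota$ negative eigenvalues.

The number of negative eigenvalues of $\Sigma(\bar\zeta,P)$ is the largest dimension of a subspace of the range of $\widehat P$ on which
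\[
\langle h,\widehat P^\dagger h\rangle+\langle h,Sh\rangle
\]
is negative definite. The number of nonpositive eigenvalues is obtained in the same way with ``negative semidefinite''. When $P$ increases, the range grows and the form decreases on the old range. So both numbers are nondecreasing in $P$.

For each $P\in{\cal P}(\bar\zeta)$, the matrix $\Sigma(\bar\zeta,P)$ thus has at least $\iota$ negative and at most $\iota$ nonpositive eigenvalues. It is therefore nonsingular, and Lemma \ref{lem-nons}(b) applies.
\end{proof}

\section{Classical Nash equilibrium problems: sharpness}

The complex squaring map shows that $\theta=1/2$ does not suffice. Let two unconstrained players choose $a,b\in\mathbb C=\R^2$, with costs
\[
f_1=\tfrac12|a-b|^2,\qquad f_2=\tfrac12|b|^2-\langle b,a-a^2\rangle .
\]
The equilibria are given by $a^2=v^1+v^2$ and $b=a-v^1$. Since
\[
\min\{|a-a'|,|a+a'|\}\le|a^2-a'^2|^{1/2},
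\]
they have the Aubin property of order $1/2$ at the origin. Local uniqueness and isolated calmness both fail. The one-player cost ${\rm Re}(a^3)/3$ gives the same behavior for stationary points. So the threshold $1/2$ is optimal in Theorem \ref{th-unique} (for $\alpha=1$), Theorem \ref{th-lip}(c) and Theorem \ref{th-pot}.

For the threshold $r/(r+1)$ we use a chain of matrices, in the spirit of the examples for the singularity degree of linear matrix inequalities \cite{Sturm}. Let $r\ge1$, and let $e_0,\ldots,e_r$ be the standard basis of $\R^{r+1}$. Put
\[
B_i=e_ie_{i+1}^T+e_{i+1}e_i^T\quad(0\le i<r),\qquad B_r=e_re_r^T,\qquad\bar Y=e_0e_0^T,
\]
\[
H^+=\sum_{i\ \rm even}B_i,\qquad H^-=\sum_{i\ \rm odd}B_i,\qquad H=H^++H^- .
\]
Player 1 chooses $Y\in X_1=\mathbb S^{r+1}_+$, and player 2 chooses $s\in X_2=\R$. There are no other constraints. With the Frobenius norm, the costs are
\begin{equation}\label{ex}
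f_1=\tfrac12\|Y-\bar Y-sH\|^2,\qquad f_2=\tfrac12\|H^+\|^2s^2-s\langle H^+-H^-,Y-\bar Y\rangle .
\end{equation}
Each cost is strongly convex in the player's own variable, so the LGNEs are exactly the Nash equilibria. The point $(\bar Y,0)$ is an equilibrium for $v=0$, and its degeneracy index is $r$.

\begin{theorem}\label{th-sharp}
For all $v$ near $0$, the game (\ref{ex}) has exactly one Nash equilibrium. It is H\"older continuous in $v$ of order $r/(r+1)$, but is not Lipschitz continuous on any neighborhood of $0$. In particular, (\ref{crit}) fails.
\end{theorem}
\begin{proof}
Let $\Pi$ be the projection onto $\mathbb S^{r+1}_+$, and put $Z=\bar Y+v^1+sH$. The equilibrium conditions are $Y=\Pi(Z)$ and
\[
\phi(s,v^1):=\|H^+\|^2s-\langle H^+-H^-,\Pi(Z)-\bar Y\rangle=v^2 .
\]
The equation $Ha=0$ reads $a_1=0$, $a_{i-1}+a_{i+1}=0$ for $0<i<r$, and $a_{r-1}+a_r=0$. So $H$ is nonsingular. For fixed $v^1$, a given number is therefore an eigenvalue of $Z$ for at most $r+1$ values of $s$.

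Let $Z$ be nonsingular, with orthonormal eigenvectors $q_i$ and eigenvalues ordered so that $|\lambda_0|\ge\cdots\ge|\lambda_r|$. Write $H_{il}=q_i^THq_l$, and likewise $H^\pm_{il}$. With $P=\D\Pi(Z)$, the derivative $\partial_s\phi$ equals
\begin{align}
\chi(Z)&:=\|PH-H^+\|^2+\langle PH,H-PH\rangle\nonumber\\
&=\sum_{i,l}(\Omega_{il}H_{il}-H^+_{il})^2+\sum_{i,l}\Omega_{il}(1-\Omega_{il})H_{il}^2\ \ge0 .\label{chi}
\end{align}

We claim that there is $\eta_0\in(0,1/8)$ such that $\chi(Z)\le\eta_0$ implies
\begin{equation}\label{claim}
{\rm sign}\,\lambda_i=(-1)^i\ \ (i\le r),\qquad|H_{i,i+1}|\ge\tfrac12\ \ (i<r),\qquad H_{rr}\ge\tfrac12 .
\end{equation}
Otherwise, take a sequence violating (\ref{claim}) with $\chi\to0$. We may assume that the signs are constant and that all $q_i$ and $\Omega_{il}$ converge. In the limit,
\[
H^+_{il}=\Omega_{il}H_{il},\qquad H^-_{il}=(1-\Omega_{il})H_{il},\qquad\Omega_{il}(1-\Omega_{il})H_{il}=0 .
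\]
If the $i$th sign is positive, then for all $l\ge i$ we have $\Omega_{il}\ge1/2$, and so $H^-_{il}=0$. If it is negative, then for all $l\ge i$ we have $\Omega_{il}\le1/2$, and so $H^+_{il}=0$.

Suppose that $q_j=\pm e_j$ for all $j<i$. Then $q_i$ lies in the kernel of the compression of $H^-$ or $H^+$, respectively, to ${\rm span}\{e_i,\ldots,e_r\}$. Of these two compressions, the one containing $B_i$ is a permutation matrix, and the other has kernel $\R e_i$. So the $i$th sign is $(-1)^i$ and $q_i=\pm e_i$. By induction this holds for all $i$. Then $|H_{i,i+1}|=H_{rr}=1$ in the limit, a contradiction. The claim is proved.

Now let $\chi(Z)\le\eta\le\eta_0$. By (\ref{omega}), (\ref{chi}) and (\ref{claim}),
\[
\eta\ge\frac{|\lambda_i\lambda_{i+1}|}{2(|\lambda_i|+|\lambda_{i+1}|)^2}\ge\frac{|\lambda_{i+1}|}{8|\lambda_i|}\qquad(i<r).
\]
So $\lambda_r$ is simple, $|\lambda_r|\le(8\eta)^r|\lambda_0|$, and $\partial_s\lambda_r=H_{rr}\ge1/2$. In particular, $\chi>0$ at every nonsingular $Z$. Hence $\phi(\cdot,v^1)$ is strictly increasing. Since $\phi(0,0)=0$, for small $v$ there is exactly one solution $s$, and it is near $0$.

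For $|s|\le1$ and $\|v^1\|\le1$, we have $|\lambda_0|\le b$ for some constant $b$. Each of the $r+1$ eigenvalues, listed in increasing order, is Lipschitz in $s$ and takes each value at most $r+1$ times. By the area formula, the set $\{s\in[-1,1]:\chi(Z)\le\eta\}$ has measure at most
\[
4(r+1)^2b\,(8\eta)^r=:b_1\eta^r .
\]
For a short interval $[s,s']\subset[-1,1]$, choose $\eta$ with $b_1\eta^r=(s'-s)/2$. Integrating $\chi$ gives
\[
\phi(s',v^1)-\phi(s,v^1)\ge\tfrac12(2b_1)^{-1/r}(s'-s)^{1+1/r}.
\]
As $\phi$ and $\Pi$ are Lipschitz continuous, the equilibrium is H\"older continuous of order $r/(r+1)$.

Finally, let $Z_t={\rm diag}(1,-t,t^2,\ldots,(-t)^r)$ with $t\downarrow0$. Then $\Omega_{il}\to1$ if $\min\{i,l\}$ is even, and $\Omega_{il}\to0$ otherwise. Hence $\chi(Z_t)\to0$. The parameters $v^1=Z_t-\bar Y$ and $v^2=\phi(0,v^1)$ tend to $0$, and at them $\partial s/\partial v^2=1/\chi(Z_t)\to\infty$. So the equilibrium is not Lipschitz continuous.
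\end{proof}

\begin{remark}\rm
The order $r/(r+1)$ also occurs with $K_1=\mathbb S^r_+$. Partition $Y$ into blocks of sizes $1$ and $r$. Take $X_1=\mathbb S^{r+1}$ and $F_1(Y)=Y_{11}-Y_{10}Y_{01}/Y_{00}$. Near $\bar Y$, the constraint $F_1(Y)-u\in\mathbb S^r_+$ means that $Y-{\rm diag}(0,u)\in\mathbb S^{r+1}_+$. The derivative $\D F_1$ is onto, and the multiplier is the trailing block of $v^1-\nabla_Yf_1$. Translating $Y$ by ${\rm diag}(0,u)$ thus reduces the LGNE system to that of (\ref{ex}), with $v$ shifted linearly in $u$. Since $\mathbb S^2_+$ is a second-order cone, the threshold $2/3$ is optimal for second-order cone constraints.
\end{remark}

\section{Conclusions}

For games with standard constraints and Lipschitz second derivatives, there are two thresholds. A H\"older order above $1/2$ gives local uniqueness and isolated calmness. An order above $r/(r+1)$ gives the coderivative criterion and Lipschitz stability. Both thresholds are optimal, and both require an estimate only for a submapping. For $r\ge2$, Theorem \ref{th-sharp} shows that they differ. For consensus LGNEs of potential games, they coincide.

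Two questions remain. The threshold in Theorem \ref{th-lip}(a) is not explicit, and we have not determined it for other semialgebraic cones. Corollary \ref{cor-nash} assumes constraint nondegeneracy; without it, true equilibria may be stable even though their multipliers are not.

\end{document}
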